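# Actual Causes in Approximate Abstractions of Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the actual causes found in an abstract causal model remain causes in the underlying model when the abstraction is only approximately correct. We consider finite recursive models, constructive abstractions and the modified Halpern-Pearl definition. We fix an acyclic diagram that records the dependencies and the independent noise sources of both levels. Let $\delta(\varepsilon)$ be the worst-case probability that a high-level cause has no low-level counterpart, over low-level models of any size in which each intervention on whole blocks of variables is mispredicted with probability at most $\varepsilon$.

There are two main results. The first is that $\gamma\le\delta(\varepsilon)\le\gamma+C\varepsilon^{\alpha}$ for all $\varepsilon>0$, where $\gamma$ is the value of an explicit finite game and $C,\alpha>0$ depend only on the high-level model and the diagram. For deterministic high-level models this is a decidable zero-one law. No single exponent $\alpha$ works for all models. The second is a graphical test on witnesses that guarantees a linear bound. For single-variable causes in deterministic high-level models, it decides exactly which causes survive. All causes survive when blocks share no noise. When dependencies and noise sharing are unrestricted, only the but-for causes of a single-variable effect do.

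**Keywords:** actual causality, approximate abstraction, hidden confounding, games, Ramsey theory

## 1. Introduction

When something goes wrong in a system of many agents, we want to know which of their decisions caused it. A detailed causal model of such a system is usually too large to work with, so the question is put to an abstract model instead. Kerkhove et al. (2026) justified this practice for exact constructive abstractions: every high-level cause, in the sense of the modified Halpern-Pearl (HP) definition, has a low-level counterpart. Abstractions of real systems are seldom exact, and they leave open whether the abstraction errors of Beckers et al. (2020) still preserve actual causality. That is the question of this paper.

Exact abstraction was developed by Rubenstein et al. (2017) and Beckers and Halpern (2019), and has since been relaxed in several ways. Beckers et al. (2020) measure how often, or how badly, the high-level model mispredicts an intervention. Xia and Bareinboim (2024, 2025) treat interventional and counterfactual consistency separately and allow lossy maps. Méloux et al. (2026) compare error measures empirically. Makelov et al. (2024) and Grant et al. (2025) show that interventions on neural networks can activate dormant pathways and so confirm a wrong explanation. To our knowledge, none of these works determines which actual causes are preserved under a small error.

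There are two difficulties. First, the error concerns interventions that are chosen before the context is drawn, whereas an HP witness holds variables at their actual values, which depend on the context. A union bound over low-level interventions is useless when the low-level model is large. Second, the failure of one witness settles nothing, since the low-level model may have another.

We fix a finite recursive high-level model and an acyclic diagram of dependencies and independent noise sources. We then consider all constructive low-level realisations that respect the diagram and mispredict each intervention on whole blocks with probability at most $\varepsilon$.

Our first main result determines the worst-case probability of a spurious cause up to an additive term $C\varepsilon^\alpha$ (Theorem 10). As $\varepsilon$ tends to $0$, this probability tends to the value of a finite game. For a deterministic high-level model there are thus only two possibilities, and we can decide which one holds. Either the cause is spurious with polynomially small probability, or arbitrarily accurate realisations exist in which it is *always* spurious. The exponent $\alpha$ can be forced arbitrarily close to $0$ by causes with three variables (Theorem 12).

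Our second main result is an explicit criterion. We define *safe* witnesses by a graphical test and show that a cause with a safe witness is spurious with probability $O(\varepsilon)$ (Theorem 13). A single-variable cause in a deterministic high-level model survives only if it has such a witness (Theorem 14). It follows that every cause survives when there is no hidden confounding between blocks. With unrestricted dependencies and confounding, only the but-for causes of a single-variable effect survive (Corollary 15).

Several of our tools have earlier sources. Safety is inspired by the recanting witnesses and districts of Avin et al. (2005) and Shpitser (2013). Representing values by terms with unguessable labels comes from protocol analysis (Dolev and Yao, 1983). Using Ramsey's theorem to obtain order-invariant strategies follows Naor and Stockmeyer (1995), and we combine it with the box-counting argument of Erdős (1964). Theorem 12 uses a chain argument of the kind found in consensus lower bounds (Fischer and Lynch, 1982).

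Section 2 gives the definitions. Section 3 introduces the game and the first result, and Section 4 contains the second. Section 5 discusses what remains open.

## 2. Background

### 2.1. Causal Models

A *causal model* $\mathcal M$ has finitely many exogenous and endogenous variables, each with a finite range $\mathcal R(\cdot)$, and one structural equation for each endogenous variable. All our models are recursive and carry a probability distribution on *contexts*, the settings of the exogenous variables. We write $\mathcal M(\boldsymbol u,i)$ for the state that results from intervention $i$ in context $\boldsymbol u$. The *actual* values are those obtained without intervening.

**Definition 1 (Modified HP Definition (Halpern, 2016))** *Let $\varphi$ be a Boolean combination of events $Y=y$. Then $\boldsymbol X=\boldsymbol x$ is an* actual cause *of $\varphi$ in $(\mathcal M,\boldsymbol u)$ if:*

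- *AC1. Both $\boldsymbol X=\boldsymbol x$ and $\varphi$ hold in $(\mathcal M,\boldsymbol u)$.*
- *AC2. There are a setting $\boldsymbol x'$ and a set $\boldsymbol W$ disjoint from $\boldsymbol X$, with actual values $\boldsymbol w^*$, such that $(\mathcal M,\boldsymbol u)\models[\boldsymbol X\leftarrow\boldsymbol x',\boldsymbol W\leftarrow\boldsymbol w^*]\neg\varphi$.*
- *AC3. No proper subset of $\boldsymbol X$ satisfies AC1 and AC2.*

We call $(\boldsymbol x',\boldsymbol W)$ a *witness* and say that $\boldsymbol W$ is *frozen*. It is a *but-for witness* if $\boldsymbol W=\emptyset$.

A set $\boldsymbol X$ *contains a cause* of $\varphi$ if some subset of it, at its actual values, is an actual cause of $\varphi$. This holds exactly when $\varphi$ is true and $\boldsymbol X$ has a witness. Indeed, a witness for a subset extends to $\boldsymbol X$ by setting the remaining members to the values they take in the resulting state. Conversely, we can pass to a minimal subset.

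### 2.2. Approximate Causal Abstraction

Throughout, $\mathcal M_H$ is a high-level model with endogenous variables $\mathcal V$, and $n=|\mathcal V|$.

**Definition 2 (Diagram)** *A* diagram *$G$ is a directed acyclic graph on $\mathcal V$ together with a finite set of* sources*, each attached to some of the variables. Write $\mathrm{pa}(V)$ for the parents of $V$ and $\mathrm{src}(V)$ for the sources attached to $V$. The model $\mathcal M_H$* has diagram *$G$ if its exogenous variables are the sources, these are independent, each of their values has positive probability, and the equation $g_V$ of each $V$ uses only $\mathrm{pa}(V)$ and $\mathrm{src}(V)$. It is* deterministic *if it has only one context.*

An equation may ignore some of its arguments. This matters because the diagram must also record the dependencies of the low-level model.

**Definition 3 (Realisation)** *A* realisation *of $\mathcal M_H$ over $G$ is a causal model $\mathcal M_L$ with disjoint nonempty* blocks *$\boldsymbol Z_V$ of endogenous variables, surjections $\tau_V:\mathcal R_L(\boldsymbol Z_V)\to\mathcal R_H(V)$ for $V\in\mathcal V$, and a map $\tau_S$ for each source $S$, such that:*

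- *R1. A context of $\mathcal M_L$ is a tuple $\boldsymbol u=(u_S)_S$ of independent components, and $\tau_S(u_S)$ has the distribution of $S$ in $\mathcal M_H$.*
- *R2. For each $V$ there is a function $f_V$ that gives the value of $\boldsymbol Z_V$ from the blocks of $\mathrm{pa}(V)$ and the $u_S$ with $S\in\mathrm{src}(V)$, under every* block intervention *that does not set $\boldsymbol Z_V$. A block intervention is one that sets a union of blocks.*

Low-level variables outside the blocks are marginalised, and there is no bound on the size of $\mathcal M_L$. We write $\tau$ and $\tau_{\mathcal U}$ for the induced maps on states and contexts, and $\boldsymbol Z_{\boldsymbol X}$ for the union of the blocks of $\boldsymbol X$. A block intervention $i$ induces a high-level intervention $\omega(i)$ by applying the maps $\tau_V$. The low-level formula $\tau^{-1}\varphi$ holds in a state exactly when $\varphi$ holds in its image.

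**Definition 4 (Abstraction Error)** *The* error *of a realisation is*
$$\max_i\ \Pr_{\boldsymbol u}\big[\tau(\mathcal M_L(\boldsymbol u,i))\ne\mathcal M_H(\tau_{\mathcal U}(\boldsymbol u),\omega(i))\big],$$
*where $i$ ranges over all block interventions, including the empty one.*

This is Definition 4.4 of Beckers et al. (2020) for the discrete metric and the given context map, with block interventions as the allowed interventions.

**Definition 5 (Spurious Cause)** *Fix $\mathcal M_H$, $G$, $\boldsymbol X$ and $\varphi$. A context $\boldsymbol u$ of a realisation is* spurious *if $\boldsymbol X$ contains a cause of $\varphi$ in $(\mathcal M_H,\tau_{\mathcal U}(\boldsymbol u))$, but $\boldsymbol Z_{\boldsymbol X}$ contains no cause of $\tau^{-1}\varphi$ in $(\mathcal M_L,\boldsymbol u)$. Let $\delta(\varepsilon)$ be the supremum of the probability of a spurious context over all realisations over $G$ with error at most $\varepsilon$.*

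In these terms, Theorem 16 of Kerkhove et al. (2026) gives $\delta(0)=0$. We say that a cause *survives* if $\delta(\varepsilon)\to0$ as $\varepsilon\to0$.

**Example 1** *A driver brakes, and a protection system would have braked otherwise:*
$$\mathit{Brake}:=1,\qquad \mathit{Backup}:=\neg\mathit{Brake},\qquad \mathit{Stop}:=\mathit{Brake}\vee\mathit{Backup}.$$
*Freezing $\mathit{Backup}$ shows that $\mathit{Brake}=1$ is a cause of $\mathit{Stop}=1$.*

*At the low level, the protection system and the train share a random $b$-bit key $u_S$. The value of $\mathit{Backup}$ consists of its bit and a copy of the key. The train stops if it receives the right key, and otherwise follows the high-level equation. If $\mathit{Backup}$ is not intervened on, the train stops at both levels. A fixed intervention on $\mathit{Backup}$ contains the right key with probability $2^{-b}$. So the error is at most $2^{-b}$.*

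*However, the key is right whether or not $\mathit{Backup}$ is frozen. The driver's action is therefore a low-level cause in no context, and $\delta(\varepsilon)=1$ for every $\varepsilon>0$.*

## 3. Connecting Abstraction Errors and Games

In this section we replace the infinite class of realisations by a finite game. The first step is to describe low-level computations symbolically.

A *draw* is a triple $(S,a,j)$ consisting of a source $S$, a high-level value $a$ of $S$ and an integer *index* $j$. It stands for the $j$-th independent sample of $u_S$ conditioned on $\tau_S(u_S)=a$. The pair $(S,a)$ is its *kind*.

**Definition 6 (Term)** *Every $v\in\mathcal R_H(V)$ is a term of* sort *$V$, called a* constant*. If $d$ lists one draw of each source in $\mathrm{src}(V)$, and $t_P$ is a term of sort $P$ for each $P\in\mathrm{pa}(V)$, then*
$$V[d]\big((t_P)_{P\in\mathrm{pa}(V)}\big)$$
*is a* mechanism term *of sort $V$, with* arguments *$t_P$. It* reads *the draws in $d$. A term* contains *the draws read by it or by any of its subterms.*

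Since $G$ is acyclic, a term contains at most $\ell=2^n$ draws of each source. Two terms are *similar* if one arises from the other by applying a strictly increasing map to the indices of each kind. There are finitely many similarity classes.

Suppose $\lambda$ assigns high-level values to terms. A mechanism term $t$ of sort $V$ is *honest* under $\lambda$ if $\lambda(t)$ is the result of applying $g_V$ to the values $\lambda(t_P)$ and to the high-level values in its draws.

**Definition 7 (Frame, Safe Term)** *A set $F$ of mechanism terms is a* frame *if:*

- *F1. The members of $F$ and their arguments include at most one term of each sort.*
- *F2. The members of $F$ read at most one draw of each source.*
- *F3. An argument of a member that is not itself a member contains no draw read by a member.*

*A term is* safe *if it is a constant or belongs to a frame.*

Safety is invariant under similarity and is easy to test. Start with $\{t\}$ and keep adding arguments that violate F3. Every frame containing $t$ includes the resulting set, so $t$ is safe exactly when this set satisfies F1 and F2. In particular, a safe mechanism term has a frame made of its own subterms.

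A frame describes a computation that one block intervention can reproduce.

**Lemma 8** *Consider a realisation with error at most $\varepsilon$, a frame $F$, and a member $t$ of sort $V$. Fix low-level values for the arguments outside $F$. Draw a context $\boldsymbol u$ and evaluate the members of $F$ with the functions of R2, using $u_S$ for the draw of $S$. With probability at least $1-\varepsilon$, the $\tau$-images of the values of $t$ and its arguments satisfy the equation $g_V$ in context $\tau_{\mathcal U}(\boldsymbol u)$.*

**Proof** By F1, the fixed values define a block intervention $i$ that does not set the sort of any member of $F$. By F1, F2, R2 and induction, the value of each member is the value of its block in $\mathcal M_L(\boldsymbol u,i)$. With probability at least $1-\varepsilon$, the image of this state is $\mathcal M_H(\tau_{\mathcal U}(\boldsymbol u),\omega(i))$, which satisfies $g_V$. ■

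Next we describe witnesses by terms. For a high-level context $\boldsymbol h$, let $d_V$ list the draws $(S,h_S,0)$ with $S\in\mathrm{src}(V)$. The *actual terms* are $V^*=V[d_V]((P^*)_P)$. Together they form a frame.

A *challenge* $c$ consists of a term $t_X$ of sort $X$ for each $X\in\boldsymbol X$ and a set $\boldsymbol W\subseteq\mathcal V\setminus\boldsymbol X$. Its *outcome terms* in $\boldsymbol h$ are
$$V^c=\begin{cases}t_V&\text{if }V\in\boldsymbol X,\\ V^*&\text{if }V\in\boldsymbol W,\\ V[d_V]((P^c)_P)&\text{otherwise.}\end{cases}$$
A high-level witness is a challenge in which every $t_X$ is a constant. A general challenge may also use values that $X$ would have taken with some of the noise resampled.

**Definition 9 (Labelling Game)** *A* labelling *$\lambda$ assigns a value in $\mathcal R_H(V)$ to each term of sort $V$, so that constants are assigned themselves, similar terms are assigned the same value, and all safe mechanism terms are honest. A challenge $c$* succeeds *against $\lambda$ in $\boldsymbol h$ if the state $(\lambda(V^c))_{V\in\mathcal V}$ falsifies $\varphi$. The* value *of the game is*
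$$\gamma=\max_\lambda\ \Pr_{\boldsymbol h}\big[\boldsymbol X\text{ contains a cause of }\varphi\text{ in }(\mathcal M_H,\boldsymbol h)\text{ and no challenge succeeds against }\lambda\text{ in }\boldsymbol h\big].$$

A labelling can be read as a joint strategy for a team with one agent per variable. Each agent sees its own term up to similarity and may depart from its equation only on unsafe terms. The team commits to its strategy, chance picks the context, and an opponent then picks a challenge.

There are finitely many labellings, and at least one, which makes every mechanism term honest. Under any labelling, $\lambda(V^*)$ is the actual value of $V$. A challenge uses at most $n\ell$ indices of each kind, so only indices between $-n\ell$ and $n\ell$ need to be considered. Hence $\gamma$ is computable when the probabilities of $\mathcal M_H$ are rational.

We can now state the first main result.

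**Theorem 10** *Let $\mathcal M_H$ have diagram $G$. There are $C,\alpha>0$, depending only on $\mathcal M_H$ and $G$, such that for all $\boldsymbol X$, $\varphi$ and $\varepsilon>0$,*
$$\gamma\ \le\ \delta(\varepsilon)\ \le\ \gamma+C\varepsilon^\alpha .$$

**Proof of the lower bound** Let $\lambda$ attain $\gamma$, and let $N$ be large. We construct a realisation in which each block is a single variable.

- The range of $V$ is the set of terms of sort $V$ with indices in $[N]=\{1,\dots,N\}$.
- The component $u_S$ is a draw $(S,a,j)$, where $a$ is distributed as in $\mathcal M_H$ and $j$ is independent and uniform in $[N]$.
- The equation of $V$ builds the mechanism term that reads the $u_S$ with $S\in\mathrm{src}(V)$ and has the values of the parents as arguments.
- We put $\tau_S(S,a,j)=a$ and $\tau_V=\lambda$. The constants make $\tau_V$ surjective.

Fix an intervention. Its values contain at most $n\ell$ draws of each source. If there are $s$ sources, then with probability at least $1-sn\ell/N$ no $u_S$ is among these draws. In that case the values of the variables that are not intervened on form a frame. They are therefore honest, so the image of the state is the high-level solution. The error is thus at most $\varepsilon$ for large $N$.

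Now take any context $\boldsymbol u$ and put $\boldsymbol h=\tau_{\mathcal U}(\boldsymbol u)$. Shift the indices of each kind $(S,h_S)$ so that $u_S$ has index $0$. This turns the actual low-level values into the actual terms. It turns the state obtained by setting $\boldsymbol X$ and freezing any other variables into the outcome terms of a challenge. Labels are unaffected by the shift. So if no challenge succeeds in $\boldsymbol h$, then $\boldsymbol Z_{\boldsymbol X}$ has no witness in $\boldsymbol u$. The probability of a spurious context is therefore at least $\gamma$. ■

**Sketch of Proof of the upper bound** Given any realisation, sample many draws of each kind and evaluate all terms. By Lemma 8, the safe terms are very likely all honest. Ramsey's theorem then gives a subset of the draws on which the realisation behaves as a labelling. This bounds the probability that every combination of the sampled draws does better than $\gamma$, and box counting turns that into a bound for one context. The full proof is in Appendix A. ■

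If there is only one high-level context, then $\gamma$ is $0$ or $1$. This gives the following.

**Corollary 11 (Zero-One Law)** *If $\mathcal M_H$ is deterministic, then either $\delta(\varepsilon)\le C\varepsilon^\alpha$ for all $\varepsilon>0$, or $\delta(\varepsilon)=1$ for all $\varepsilon>0$. It is decidable which case holds.*

One might expect that a better proof would give $\alpha=1$. This is not so.

**Theorem 12** *For every $k\ge2$ there are a diagram, a deterministic high-level model with $k+5$ binary variables, and an actual cause with three variables, such that $\gamma=0$ but*
$$\delta(\varepsilon)\ge\tfrac18\,\varepsilon^{1/(k-1)}\qquad\text{for all }0<\varepsilon\le1.$$

**Sketch of Proof** To hide the cause, $k$ agents must agree on whether to deviate, while each of them is blind to one source. Resampling the sources one at a time shows that they cannot always agree. They can agree, however, when the sources satisfy a parity condition, and this is much more likely than an error. See Appendix B. ■

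## 4. Causality Preservation in Approximate Abstractions

The game is finite but very large. In this section we give a test that avoids solving it.

Call a witness $(\boldsymbol x',\boldsymbol W)$ *safe* if all its outcome terms are safe. This depends only on $G$, $\boldsymbol X$ and $\boldsymbol W$. There are at most $2n$ actual and outcome terms, so the test after Definition 7 checks it in polynomial time. Every but-for witness is safe, because its outcome terms other than the constants form a frame.

**Example 2** *In Example 1, the only witness sets $\mathit{Brake}$ to $0$ and freezes $\mathit{Backup}$. The outcome term of $\mathit{Stop}$ is $\mathit{Stop}[d](0,\mathit{Backup}^*)$. As $\mathit{Backup}^*$ contains the draw of the key, F3 puts it in any frame for this term. Its argument $\mathit{Brake}^*$ and the constant $0$ then violate F1, so the witness is unsafe. If no source were shared by $\mathit{Backup}$ and $\mathit{Stop}$, it would be safe.*

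There can be exponentially many witnesses, and different contexts can need different ones. The bound below nevertheless depends only on local parameters.

The *hull* of $V$ is the least set containing $V$ with the following property: a parent $P$ of a member is a member whenever some source is attached both to a member and to $P$ or an ancestor of $P$. Let $B_V$ be the set of variables that share a source with a member of the hull, where a member with a source counts as sharing it with itself. Put $r=\max_V|B_V\cup\mathrm{pa}(B_V)|$, and let $q$ be the size of the largest high-level endogenous range.

**Theorem 13** *Let $\mathcal M_H$ have diagram $G$. Let $\beta$ be the probability of the high-level contexts in which $\boldsymbol X$ contains a cause of $\varphi$ but has no safe witness. Then*
$$\delta(\varepsilon)\le\beta+\big(1+n(2q^2)^r\big)\,\varepsilon .$$
*In particular, $\gamma\le\beta$.*

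**Sketch of Proof** In each context, use the first safe witness in a fixed order. Once the sources outside the hull of $V$ are fixed, only $(2q^2)^r$ witnesses can come first, and Lemma 8 applies to each of them. See Appendix C. ■

For a single variable in a deterministic model, the test is also necessary.

**Theorem 14** *Let $\mathcal M_H$ be deterministic with diagram $G$, and let $X=x^*$ be an actual cause of $\varphi$, where $X$ is a single variable. If the cause has a safe witness, then $\delta(\varepsilon)\le(1+n(2q^2)^r)\varepsilon$. Otherwise $\delta(\varepsilon)=1$ for every $\varepsilon>0$.*

**Sketch of Proof** Let each variable whose outcome term is unsafe pretend to be frozen. If a challenge still succeeds, then really freezing these variables gives a safe witness. See Appendix D. ■

Theorem 14 does not extend to three-variable causes. For $k\ge3$, the cause in Theorem 12 survives, yet by Theorem 13 it cannot have a safe witness.

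We finish with the two extreme kinds of diagram. Any model can be given the diagram in part (b), by merging its exogenous variables and adding edges that its equations ignore.

**Corollary 15** *Let $\mathcal M_H$ have diagram $G$.*

*(a) If every source is attached to at most one variable and every variable has at most $\Delta$ parents, then $\delta(\varepsilon)\le(1+n(2q^2)^{\Delta+1})\varepsilon$ for all $\boldsymbol X$ and $\varphi$.*

*(b) Suppose that $G$ is a complete acyclic graph with one source, attached to every variable, and that $\varphi$ mentions only one variable $Y\notin\boldsymbol X$. Then $\gamma$ is the probability that $\boldsymbol X$ contains a cause of $\varphi$ but has no but-for witness.*

**Proof** (a) Every mechanism term forms a frame by itself, so $\beta=0$. The hull of $V$ is $\{V\}$ and $B_V\subseteq\{V\}$, so $r\le\Delta+1$. Apply Theorem 13.

(b) But-for witnesses are safe, so Theorem 13 shows that $\gamma$ is at most the stated probability. For the converse, define $\lambda$ as follows. An unsafe term of sort $Y$ that reads a draw with high-level value $\boldsymbol h$ gets the actual value of $Y$ in $\boldsymbol h$. All other mechanism terms are honest.

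Let $\varphi$ hold in $\boldsymbol h$, suppose there is no but-for witness, and take a challenge $c$. If $Y$ is frozen or $Y^c$ is unsafe, then $Y^c$ gets the actual value and $c$ fails.

Otherwise $Y^c$ lies in a frame and has the argument $P^c$ for every $P$ preceding $Y$. If such a $P$ is frozen, then $P^c=P^*$ contains the draw that $Y^c$ reads, so it lies in the frame by F3. By F1, its arguments are the outcome terms of its parents. Hence the labels satisfy the equation of every variable up to $Y$ outside $\boldsymbol X$, frozen or not. So $\lambda(Y^c)$ is the value of $Y$ under an intervention on $\boldsymbol X$ alone. As there is no but-for witness, $c$ fails. ■

But-for causes survive even without a diagram, by a union bound over the empty intervention and one low-level representative of each setting of $\boldsymbol X$. So if nothing is known about the low-level structure, they are exactly the causes of a single-variable effect that a small error guarantees.

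## 5. Conclusion and Discussion

We have determined which modified HP causes are preserved by constructive abstractions with small error over a given diagram. The worst-case probability of a spurious cause converges at a polynomial rate to the value of a finite game, and safe witnesses give a direct test. Accuracy alone does not justify trusting an abstract analysis of preemption. One also needs to know which blocks share hidden causes, even if those causes play no role in the abstract model. For a fixed high-level model, the realisations in our lower bound need only $O(\log(1/\varepsilon))$ bits per variable.

The results have limitations. We assume that the blocks can be ordered acyclically and that the context map acts on each source separately. We treat only the modified HP definition. Our error is a maximum over interventions. The lower bounds also hold if it is replaced by an average over interventions chosen independently of the context, but we have not proved upper bounds for that weaker measure.

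Several questions remain. The exponent obtained from Ramsey's theorem is tiny, and we do not know the best exponent for a given model or the complexity of computing $\gamma$. We also do not know whether Theorem 14 holds for causes with two variables. Finally, it would be useful to design tests of an abstraction that certify a particular unsafe witness directly.

## Appendix A. Proof of the Upper Bound in Theorem 10

We use the product Ramsey theorem (Graham et al., 1990, Section 5.1). It states that for all $m,\ell,b,z$ there is an $N$ with the following property. For every colouring with $b$ colours of the tuples $(A_1,\dots,A_m)$ of $\ell$-element subsets of $[N]$, there are sets $I_1,\dots,I_m\subseteq[N]$ of size $z$ such that all tuples with $A_\kappa\subseteq I_\kappa$ for every $\kappa$ have the same colour.

**Proof** Let $m$ be the number of kinds. Let $b$ be the number of ways to assign high-level values to the terms with indices in $[\ell]$, and put $z=2n\ell+1+\ell$. Take $N$ from the Ramsey theorem. Let $T$ be the number of terms with indices in $[N]$, and let $\mu$ be the smallest probability of a high-level context. All these numbers depend only on $\mathcal M_H$ and $G$.

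Fix a realisation with error at most $\varepsilon$.

*Step 1: Scores.* A *point* $\pi$ consists of one sample $\pi_{S,a}$ of each kind. The samples are independent, and $\pi_{S,a}$ is distributed as $u_S$ conditioned on $\tau_S(u_S)=a$. For a high-level context $\boldsymbol h$, the tuple $\pi_{\boldsymbol h}=(\pi_{S,h_S})_S$ is a low-level context with image $\boldsymbol h$. The *score* of $\pi$ is $\Pr_{\boldsymbol h}[\pi_{\boldsymbol h}\text{ is spurious}]$.

By R1, the expected score is the probability of a spurious context. Let $\eta$ be the probability that the score exceeds $\gamma$. Scores are at most $1$, so
$$\Pr[\text{spurious}]\le\gamma+\eta. \tag{1}$$

*Step 2: A grid of points.* Sample all draws with indices in $[N]$ independently. Choosing one index for each kind gives a point, so we obtain a grid of $N^m$ points. We claim that
$$\Pr[\text{every point of the grid has score}>\gamma]\ge\eta^{N^m}. \tag{2}$$
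To see this, start with one point and replace its coordinates, one at a time, by $N$ independent copies, each time requiring the event for all copies. Conditional on the other coordinates, such a step raises the probability to the power $N$. By Jensen's inequality, the new unconditional probability is at least the $N$-th power of the old one. After $m$ steps we get (2).

For each constant $v$ of sort $V$, fix a low-level value in $\tau_V^{-1}(v)$. Using these values, the sampled draws and the functions $f_V$, every term $t$ with indices in $[N]$ gets a low-level value $\langle t\rangle$. Let $\lambda_0(t)$ be its image under $\tau$.

Let $t$ be a safe mechanism term, with a frame $F$ made of its subterms. Condition on the draws that $F$ does not read. By F3, this fixes the values of the arguments outside $F$. By F2, the draws that $F$ reads are distributed as the corresponding components $u_S$, conditioned on an event of probability at least $\mu$. By Lemma 8, $t$ is dishonest under $\lambda_0$ with probability at most $\varepsilon/\mu$. Therefore
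$$\Pr[\text{some safe mechanism term is dishonest under }\lambda_0]\le T\varepsilon/\mu. \tag{3}$$

For the next two steps, suppose that all safe mechanism terms with indices in $[N]$ are honest under $\lambda_0$.

*Step 3: Extracting a labelling.* Let $A=(A_\kappa)_\kappa$ be a tuple of $\ell$-element subsets of $[N]$, one for each kind. For a term $t$ with indices in $[\ell]$, obtain $t^A$ by replacing each index $j$ of kind $\kappa$ by the $j$-th smallest element of $A_\kappa$. Colour $A$ by the function $t\mapsto\lambda_0(t^A)$. Let the sets $I_\kappa$ be given by the Ramsey theorem, and let $J_\kappa$ consist of the $2n\ell+1$ smallest elements of $I_\kappa$.

Take a term $t$ whose indices lie in the sets $J_\kappa$. Let $t^\circ$ be the similar term whose indices of each kind form an initial segment of $[\ell]$. Pad the indices of kind $\kappa$ in $t$ to an $\ell$-element set $A_\kappa$, using elements of $I_\kappa\setminus J_\kappa$. Then $t=(t^\circ)^A$. All these tuples $A$ have the same colour, so $\lambda_0(t)$ depends only on the similarity class of $t$.

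Every class has a member with indices in the sets $J_\kappa$. We thus obtain an assignment $\lambda$ on all terms that is invariant under similarity and agrees with $\lambda_0$ on these members. It fixes the constants and makes the safe mechanism terms honest. So $\lambda$ is a labelling.

*Step 4: A point with a low score.* Let $\pi$ be the point of the grid given by the middle element of each $J_\kappa$. Suppose that $\boldsymbol X$ contains a cause of $\varphi$ in $(\mathcal M_H,\boldsymbol h)$ and that a challenge $c$ succeeds against $\lambda$ in $\boldsymbol h$.

The challenge uses at most $n\ell$ indices of each kind. We can therefore rename all indices in the actual and outcome terms increasingly into the sets $J_\kappa$, sending $0$ to the middle element. After this renaming, R2 shows that $\langle V^*\rangle$ is the actual value of $\boldsymbol Z_V$ in context $\pi_{\boldsymbol h}$. Its image $\lambda(V^*)$ is the actual high-level value, so $\tau^{-1}\varphi$ holds.

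Now set each $\boldsymbol Z_X$ to $\langle t_X\rangle$ and freeze $\boldsymbol Z_{\boldsymbol W}$. By R2, each block $\boldsymbol Z_V$ takes the value $\langle V^c\rangle$. The image of this state is $(\lambda(V^c))_V$, which falsifies $\varphi$. So $\boldsymbol Z_{\boldsymbol X}$ contains a cause, and $\pi_{\boldsymbol h}$ is not spurious.

Hence $\pi_{\boldsymbol h}$ can be spurious only if $\boldsymbol X$ contains a cause in $\boldsymbol h$ and no challenge succeeds against $\lambda$ in $\boldsymbol h$. By Definition 9, the score of $\pi$ is at most $\gamma$.

*Conclusion.* Steps 3 and 4 show that the event in (2) implies the event in (3). So $\eta^{N^m}\le T\varepsilon/\mu$. By (1), the theorem holds with $\alpha=N^{-m}$ and $C=(T/\mu)^\alpha$. ■

## Appendix B. Proof of Theorem 12

**Proof** The variables are $A,B,K,E,Y_1,\dots,Y_k,D$. The diagram has the edges $A\to K\to E$, edges from $A,B,E$ to each $Y_i$, and edges from $B,Y_1,\dots,Y_k$ to $D$. For $1\le i\le k$, the source $S_i$ is attached to $K$ and to every $Y_j$ with $j\ne i$. One more source $S_0$ is attached to $B$ and $D$.

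The high-level equations are $E:=K$ and $D:=B$, and all other variables have the constant equation $0$. So all actual values are $0$. Let $\varphi$ be false exactly when $D=1$ and at least one of the following holds:

1. the $Y_i$ are not all equal;
2. $A=K=1$ and $E=Y_1=0$.

Take $\boldsymbol X=\{A,B,K\}$. Setting these variables to $1$ and freezing $E$ falsifies $\varphi$. All three must be set to $1$, because the $Y_i$ always stay $0$. So $\boldsymbol X$, at its actual values, is an actual cause.

*The value of the game is $0$.* Suppose that no challenge succeeds against a labelling $\lambda$. For $\boldsymbol j\in\{0,1\}^k$, let $K_{\boldsymbol j}$ be the term of sort $K$ that has argument $A^*$ and reads the draw of $S_i$ with index $j_i$, for each $i$. Thus $K_{\boldsymbol 0}=K^*$.

Consider the challenge with $t_A=t_B=1$, $t_K=K_{\boldsymbol j}$ and $\boldsymbol W=\emptyset$. Let $y_i(\boldsymbol j)$ be its outcome term for $Y_i$. The arguments of the outcome term for $D$ contain no draw of $S_0$, so that term is safe and has label $1$. Since the challenge fails, the terms $y_1(\boldsymbol j),\dots,y_k(\boldsymbol j)$ have a common label $\lambda_{\boldsymbol j}$.

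The challenge with $t_A=t_B=t_K=1$ and $\boldsymbol W=\{E\}$ has the outcome terms $y_i(\boldsymbol 0)$ for the $Y_i$. It gives $D$ the label $1$ and $E$ the label $0$. Since it also fails, $\lambda_{\boldsymbol 0}=1$.

The term $y_i(\boldsymbol j)$ contains only one draw of $S_i$, so changing $j_i$ gives a similar term. Thus $\lambda_{\boldsymbol j}$ depends on none of the coordinates of $\boldsymbol j$, and $\lambda_{(1,\dots,1)}=1$. But $y_1(1,\dots,1)$ reads only draws with index $0$, while its arguments contain only draws with index $1$. It is therefore safe and has label $0$, a contradiction. Hence $\gamma=0$.

*A realisation.* Let $u_1,\dots,u_k$ be uniform in $\mathbb Z_N$, and write $\vec u=(u_1,\dots,u_k)$. Let $u_0$ be uniform in a set of $N^{k-1}$ tags. Each block is one variable, defined as follows.

- $A$ is binary, and $A:=0$.
- $B$ is either $1$ or a tag, and $B:=u_0$.
- $K$ and $E$ are each either $1$ or a vector in $\mathbb Z_N^k$. We put $K:=\vec u$ if $A=0$ and $K:=\vec 0$ otherwise, and $E:=K$.
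- $Y_i$ is a pair consisting of a bit and a copy of $B$. The bit is $1$ exactly when $A=1$ and $E$ is a vector with coordinate sum $0$ that agrees with $\vec u$ in every coordinate other than the $i$-th.
- $D$ is binary. It is $1$ exactly when $B=1$ and no $Y_i$ carries the tag $u_0$.

The map $\tau$ sends tags and vectors to $0$, sends $Y_i$ to its bit, and is otherwise the identity.

Fix an intervention. The images of $A,B,K,E$ satisfy their high-level equations unless they are intervened on. If $A=1$, then $E$ is determined by the intervention alone, so each $Y_i$ violates its equation with probability at most $N^{1-k}$. The variable $D$ can violate its equation only if $B=1$. In that case the second components of the $Y_i$ are determined by the intervention alone, so this has probability at most $kN^{1-k}$. The error is therefore at most $2kN^{1-k}$.

Now take a context with $u_1+\dots+u_k=0$. Set $A,B,K$ arbitrarily and freeze any other variables. To falsify $\varphi$ we need $D=1$. Then no $Y_i$ is frozen, because its actual value carries $u_0$.

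Two vectors with sum $0$ that agree in $k-1$ coordinates are equal. So each bit is $1$ exactly when $A=1$ and $E=\vec u$, and condition 1 fails. If $A=K=1$ and $E$ has image $0$, then $E$ is frozen at $\vec u$. The bit of $Y_1$ is then $1$, so condition 2 fails too. The context is therefore spurious, and such contexts have probability $1/N$.

Take $N=\lceil(2k/\varepsilon)^{1/(k-1)}\rceil$, so that the error is at most $\varepsilon$. Since $(2k)^{1/(k-1)}\le4$, we have $N\le8\varepsilon^{-1/(k-1)}$, which gives the bound. ■

## Appendix C. Proof of Theorem 13

**Proof** Fix a realisation with error at most $\varepsilon$. Fix also a low-level representative of each high-level value, and an order on the pairs $(\boldsymbol x',\boldsymbol W)$.

Call $\boldsymbol u$ *relevant* if, in $\tau_{\mathcal U}(\boldsymbol u)$, the formula $\varphi$ holds and $\boldsymbol X$ has a safe witness. Let $c(\boldsymbol u)$ be the first such witness. We *lift* a pair $c=(\boldsymbol x',\boldsymbol W)$ by setting $\boldsymbol Z_{\boldsymbol X}$ to the representatives of $\boldsymbol x'$ and freezing $\boldsymbol Z_{\boldsymbol W}$. For $V\notin\boldsymbol X\cup\boldsymbol W$, say that $V$ *fails under $c$* if the image of the resulting state violates $g_V$.

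Suppose that $\boldsymbol u$ is relevant, that its actual state is abstracted correctly, and that no variable fails under $c(\boldsymbol u)$. Then the image of the lifted state is the state given by the high-level witness, so $\boldsymbol u$ is not spurious. The actual state is abstracted wrongly with probability at most $\varepsilon$. It therefore suffices to show, for each $V$, that
$$\Pr[\boldsymbol u\text{ is relevant and }V\text{ fails under }c(\boldsymbol u)]\le(2q^2)^r\varepsilon. \tag{4}$$
Let $\Sigma$ be the set of sources attached to the hull of $V$. We prove (4) conditional on arbitrary values of the $u_S$ with $S\notin\Sigma$.

*One pair.* Let $c$ be a fixed pair whose outcome terms are safe, with $V\notin\boldsymbol X\cup\boldsymbol W$. Take a frame for $V^c$ made of its subterms, and keep only the members whose sort is in the hull of $V$.

The result $F$ is still a frame. Indeed, if a removed member of sort $P$ is an argument of a kept one, then by the definition of the hull no source attached to $P$ or an ancestor of $P$ is in $\Sigma$.

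The lifted state is obtained by evaluating the outcome terms with $u_S$ for the draw of $S$. By F3, the arguments outside $F$ do not depend on the sources that $F$ reads, and those sources lie in $\Sigma$. By Lemma 8, $V$ fails under $c$ with conditional probability at most $\varepsilon$.

*Few pairs occur.* The high-level equations of the variables outside $B_V$ are the same in all the contexts under consideration. Define the *profile* of a relevant context $\boldsymbol u$ to consist of:

- the actual high-level values of $B_V$;
- the subset of $B_V$ that $c(\boldsymbol u)$ freezes;
- the values of $B_V\cup\mathrm{pa}(B_V)$ in the high-level state given by $c(\boldsymbol u)$.

There are at most $(2q^2)^r$ profiles.

Let $\boldsymbol u$ and $\boldsymbol u'$ have the same profile. Their actual high-level states agree on $B_V$, and hence everywhere. The state given by $c(\boldsymbol u)$ in $\boldsymbol u$ also solves the equations under that intervention in $\boldsymbol u'$. For a variable outside $B_V$, this is because its equation is unchanged. A variable in $B_V$ that $c(\boldsymbol u)$ does not set or freeze is not set or frozen by $c(\boldsymbol u')$ either, and it and its parents have the same values in both witness states.

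So $c(\boldsymbol u)$ is a safe witness in $\boldsymbol u'$, and by symmetry $c(\boldsymbol u')$ is one in $\boldsymbol u$. As both were chosen first, they are equal. Thus $c(\boldsymbol u)$ takes at most $(2q^2)^r$ values, and a union bound gives (4).

Finally, $\gamma\le\beta$ follows from the lower bound in Theorem 10 by letting $\varepsilon\to0$. ■

## Appendix D. Proof of Theorem 14

**Proof** The first claim is Theorem 13 with $\beta=0$. Suppose that there is no safe witness. By Theorem 10, it suffices to construct a labelling against which no challenge succeeds.

*The labelling.* Let $e$ be the labelling under which all mechanism terms are honest. For a term $t$, obtain $\bar t$ by replacing each subterm $s$ of sort $X$ with $e(s)\ne x^*$ by the constant $e(s)$. Call $t$ *marked* if $\bar t$ is unsafe and has a constant of sort $X$ other than $x^*$ as a subterm.

Define $\lambda$ recursively. Constants get themselves, marked terms get the actual value of their sort, and all other mechanism terms are honest. This assignment is invariant under similarity.

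If $F$ is a frame, then so is the set of non-constant terms $\bar s$ with $s\in F$. This is because the replacement preserves sorts, commutes with taking arguments on these terms, and introduces no draws. So no safe term is marked, and $\lambda$ is a labelling. Terms whose sort is $X$ or an ancestor of $X$ are never marked, so $\lambda$ and $e$ agree on them.

*A successful challenge gives a witness.* Let $c=(t_X,\boldsymbol W)$ be a challenge. If $e(t_X)=x^*$, then no outcome term is marked. The labels are then the actual values, and $c$ fails.

So let $e(t_X)=x\ne x^*$, and write $s_V$ for the outcome terms of $(x,\boldsymbol W)$. Then $\overline{V^c}=s_V$. If $s_V$ does not have the constant $x$ as a subterm, it equals $V^*$ and is safe. Hence $V^c$ is marked exactly when $s_V$ is unsafe. Put
$$\boldsymbol W'=\boldsymbol W\cup\{V: s_V\text{ is unsafe}\}.$$
The labels $\lambda(V^c)$ form the high-level state obtained by setting $X$ to $x$ and freezing $\boldsymbol W'$. If $c$ succeeds, then $(x,\boldsymbol W')$ is a witness. Write $s'_V$ for its outcome terms. We show that they are all safe, which contradicts our assumption.

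*Every draw contained in $s'_V$ is contained in $s_V$.* We use induction along $G$. The only case that is not immediate is $V\in\boldsymbol W'\setminus\boldsymbol W$, where $s'_V=V^*$ and $s_V$ is unsafe.

Every subterm of $s_V$ has the form $s_P$ or $P^*$. Suppose that $X^*$ is not a subterm. Then each subterm $P^*$ has a sort that is neither $X$ nor a descendant of $X$, so it equals $s_P$. The mechanism subterms of $s_V$ then form a frame, a contradiction. So $X^*$ is a subterm of $s_V$.

Now let $Q$ be $V$ or an ancestor of $V$, and follow a path from $V$ back to $Q$ through the subterms of $s_V$. Either we reach a mechanism term of sort $Q$, or we are stopped at the constant $x$. In the second case $Q$ is $X$ or an ancestor of $X$, so $Q^*$ is a subterm of $X^*$. In both cases $s_V$ contains the draws $d_Q$. Hence it contains all draws of $V^*$.

*Every $s'_V$ is safe.* This is clear for $V\in\boldsymbol W'\cup\{X\}$. For any other $V$, the term $s_V$ has a frame $F$ made of its subterms.

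Define $\theta(s_P)=s'_P$ and $\theta(P^*)=P^*$. This is well defined, because $s_P=P^*$ implies $s'_P=P^*$, by induction and $\boldsymbol W\subseteq\boldsymbol W'$.

Every member of $F$ is safe, so a member $s_P\ne P^*$ has $P\notin\boldsymbol W'$. It follows that, for each member $s$, the term $\theta(s)$ reads the same draws as $s$ and has the $\theta$-images of the arguments of $s$ as its arguments. So $\theta(F)$ satisfies F1 and F2. It satisfies F3 because, as just shown, $\theta$ introduces no draws. Thus $\theta(F)$ is a frame containing $s'_V$.

Hence no challenge succeeds against $\lambda$. So $\gamma=1$, and $\delta(\varepsilon)=1$ for every $\varepsilon>0$. ■
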